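# Equilateral sets and optimal search on known graphs with wrong distance predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an agent that walks on a known graph in search of a hidden goal. Every vertex carries a prediction of its distance to the goal, and $k$ of these predictions are wrong. We prove that the goal can always be reached with $O(qk)$ steps more than a shortest path, where $q$ is the largest number of pairwise equidistant vertices. For graphs of maximum degree $\Delta\ge 3$, we show that the optimal number of additional steps is, up to universal constants,
$$\Delta k\min\{\Delta,k\}+\frac{k^2}{(1+\log_\Delta k)^2}.$$
This settles the planning problem of Banerjee, Cohen-Addad, Gupta and Li for general graphs. As an application, their bound $O(\Delta k)$ for trees extends to planar graphs and to every class that excludes a minor. Knowing the graph is essential for this: without it, $\Omega(k^2/\log^2k)$ additional steps are needed on planar graphs of degree three.

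## 1. Introduction

Many tasks in robot navigation, game playing and automated planning consist in reaching a goal vertex of a large graph. The search is often guided by a learned estimate of the distance to the goal (see [10] for the sample complexity of learning such estimates). An exact estimate leads the agent along a shortest path. A learned one is wrong at some vertices, and the theory of algorithms with predictions [8] asks how much these errors must cost.

Banerjee, Cohen-Addad, Gupta and Li [1] introduced two versions of this question, with $k$ denoting the number of wrong predictions. In the *planning problem* the graph and the predictions are known in advance. In the *exploration problem* they are discovered along the walk. For trees of maximum degree $\Delta$ they obtained the optimal dependence $\Delta k$ in both versions. For planning on graphs of doubling dimension $\alpha$ they showed that $2^{O(\alpha)}k^2$ additional steps suffice. They left open the extension of their planning algorithm to broader classes of graphs, as well as the extension of their exploration bound beyond trees.

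DePavia, Tani and Vakilian [5] proved a planning bound $O(\gamma k)$ for graphs that embed in a path or a cycle with distortion $\gamma$. They also gave exploration bounds in terms of the magnitude of the errors and the size of the graph. Other kinds of predictions have recently been studied on trees [4,6]. None of these works bounds the cost of planning on general graphs by a polynomial in $\Delta$ and $k$.

In this paper we solve the planning problem for arbitrary graphs. The relevant quantity turns out to be the largest size $q$ of an equilateral set, and we prove that $O(qk)$ additional steps always suffice. We then determine how large such a set can be when all its points are plausible goals. This gives the formula in the abstract. The upper bound is attained by a deterministic polynomial-time strategy that does not know $k$, and the lower bound holds for randomized strategies that do. The strategy is that of [1], with spanning trees in place of Steiner trees (compare [5]). Our contribution is its analysis and the matching lower bounds.

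The paper is organized as follows. Section 2 describes the metric structure of the set of plausible goals. In Section 3 we use a duality between walks and measures to obtain the general bound (Theorem 3.3). Section 4 contains the sharp result for a given maximum degree (Theorem 4.5). In Section 5 we treat graphs with an excluded minor and prove the lower bound for exploration. Section 6 discusses other measures of error.

We now fix the notation. A graph $G=(V,E)$ is finite, connected and undirected. It is endowed with the shortest path distance $d$, and $B(x,t)$ is the closed ball of center $x$ and radius $t$. If all degrees are at most $\Delta$, with $\Delta\ge2$, then $|B(x,t)|\le 2\Delta^t$. The length of a walk is its number of steps.

An *instance* consists of a graph, a starting vertex $r$, a goal $g$ and a prediction $f:V\to\mathbb Z$. Its number of errors is
$$k=|\{x\in V: f(x)\ne d(g,x)\}|.$$
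A strategy walks from $r$ and recognizes $g$ only when it visits it. A *planning* strategy knows $G$ and $f$. An *exploration* strategy knows only the visited vertices, their incident edges, and the predictions at the ends of these edges. The *overhead* is the length of the walk minus $d(r,g)$. To prove a lower bound for randomized strategies, it is enough to give a random instance on which every deterministic strategy has large expected overhead.

A set is *equilateral* if all distances between its distinct points are equal. For $S\subset V$, we write $\operatorname{eq}(S)$ for the largest size of an equilateral subset of $S$, and $\operatorname{eq}(G)=\operatorname{eq}(V)$. We write $\operatorname{mst}(S)$ for the weight of a minimum spanning tree of the complete graph on $S$ with weights $d$. Going around this tree gives a closed walk of length $2\operatorname{mst}(S)$ that visits all of $S$.

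We will use the Motzkin–Straus theorem [9] in the following form. If a finite simple graph has no clique with more than $q$ vertices, then two independent, identically distributed random vertices are adjacent with probability at most $1-1/q$.

## 2. The metric space of candidate goals

In this section we describe the vertices that could be the goal. Following [1], we define the implied error of a vertex and the sets of *candidates* by
$$\varphi(b)=|\{x\in V:f(x)\neq d(b,x)\}|,\qquad S_\kappa=\{b\in V:\varphi(b)\le\kappa\}.$$
Thus $g\in S_k$. We compare two vertices $a$ and $b$ by means of the set
$$H(a,b)=\{x\in V: d(a,x)<d(b,x)\}.$$
The first lemma shows that these sets are small when $a$ and $b$ are candidates. The counting in (ii) is also the starting point in [1].

**Lemma 2.1.** *Let $a,b\in S_\kappa$ be distinct.*

*(i) The set $H(a,b)$ contains $a$ and induces a connected subgraph.*

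*(ii) We have $|H(a,b)|\le2\kappa$ and $d(a,b)\le 2\kappa$.*

*Proof.* Clearly $a\in H(a,b)$. If $x\in H(a,b)$ and $y$ lies on a shortest path from $a$ to $x$, then
$$d(b,y)\ge d(b,x)-d(x,y)>d(a,x)-d(x,y)=d(a,y).$$
This gives (i).

If $d(a,x)\ne d(b,x)$, then one of these numbers differs from $f(x)$. Hence there are at most $2\kappa$ such vertices $x$. They include $H(a,b)$, and also all but at most one of the $d(a,b)+1$ vertices of a shortest path from $a$ to $b$. ∎

On the other hand, one of these sets must carry a large part of any given measure, unless there is a large equilateral set. The next result holds in every finite metric space.

**Lemma 2.2.** *Let $S\subset V$ have at least two points and let $\mu$ be a probability measure on $S$. Then there are distinct $a,b\in S$ such that*
$$\mu(H(a,b))\ge\frac1{4\operatorname{eq}(S)}.$$

*Proof.* Let $\varepsilon$ be the maximum of $\mu(H(a,b))$ over $a,b\in S$. Now let $a,b,x,y$ be independent with law $\mu$. Conditioning on $a$ and $b$ gives $\mathbb P[d(a,x)\ne d(b,x)]\le2\varepsilon$. In the same way, $\mathbb P[d(b,x)\ne d(b,y)]\le2\varepsilon$. Therefore $d(a,x)=d(b,y)$ with probability at least $1-4\varepsilon$. Fixing suitable values of $b$ and $y$, we find a number $\lambda$ such that
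$$\mathbb P[d(a,x)=\lambda]\ge1-4\varepsilon .$$

If $\lambda>0$, join two points of $S$ when their distance is $\lambda$. The cliques of this graph are equilateral, so the Motzkin–Straus theorem gives $1-4\varepsilon\le1-1/\operatorname{eq}(S)$.

If $\lambda=0$, note that every point has mass at most $\varepsilon$, because $u\in H(u,v)$ for $u\ne v$. Then $1-4\varepsilon\le\mathbb P[a=x]\le\varepsilon$, and so $\varepsilon\ge1/5$. This is enough, since $\operatorname{eq}(S)\ge2$. ∎

## 3. Duality between walks and measures

The previous lemmas say that, for every measure on the candidates, some short walk collects a large fraction of it. Here we deduce that a single walk of controlled length visits all the candidates. The measure that we need is Bird's cost allocation for spanning trees [2], and we include the proof of its main property.

**Lemma 3.1.** *Let $v_0\in S\subset V$. There is a measure $\nu$ on $S$, with total mass $\operatorname{mst}(S)$, such that every walk of length $N$ starting at $v_0$ visits a set of measure at most $N$.*

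*Proof.* Root a minimum spanning tree of $S$ at $v_0$. Put $\nu(v_0)=0$, and let $\nu(x)$ be the distance from $x$ to its parent for every other $x\in S$.

Let $A$ be the set of points of $S\setminus\{v_0\}$ visited by the walk. Listing $A\cup\{v_0\}$ in order of first visit gives a path of weight at most $N$ in the complete graph on $S$. Delete from the tree the edges that join the points of $A$ to their parents, and add this path. The result is connected, since from any point we can follow parent edges until we reach $A\cup\{v_0\}$. The minimality of the tree gives $\nu(A)\le N$. ∎

**Proposition 3.2.** *If $S_\kappa$ is nonempty, then $\operatorname{mst}(S_\kappa)\le24\,\kappa\operatorname{eq}(S_\kappa)$.*

*Proof.* We may assume that $|S_\kappa|\ge2$. Fix $v_0\in S_\kappa$ and take $\nu$ from Lemma 3.1. By Lemma 2.2, there are distinct $a,b\in S_\kappa$ with
$$\nu(H(a,b))\ge\frac{\operatorname{mst}(S_\kappa)}{4\operatorname{eq}(S_\kappa)}.$$
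By Lemma 2.1, we can walk from $v_0$ to $a$ in at most $2\kappa$ steps, and then visit all of $H(a,b)$ in at most $4\kappa$ steps. Hence $\nu(H(a,b))\le6\kappa$. ∎

Consider now the following *doubling strategy*, which stops as soon as it visits the goal.

1. Walk along a shortest path to a vertex $v_0$ that minimizes $\varphi$.
2. For $\kappa=1,2,4,\dots$, if $S_\kappa$ is nonempty, go around a minimum spanning tree of $S_\kappa$ and return to $v_0$.

It runs in polynomial time and does not use $k$.

**Theorem 3.3.** *On every instance with $k$ errors, the overhead of the doubling strategy is at most*
$$194\,k\operatorname{eq}(S_{2k})\le194\,k\operatorname{eq}(G).$$

*Proof.* Both $v_0$ and $g$ belong to $S_k$, so $d(v_0,g)\le2k$ by Lemma 2.1. Thus the first step costs at most $d(r,g)+2k$, and it ends at $g$ if $k=0$.

If $k\ge1$, the goal is found at the latest with the first $\kappa\ge k$. The values of $\kappa$ used are smaller than $2k$, and their sum is smaller than $4k$. By Proposition 3.2, the second step costs at most $48\cdot4k\operatorname{eq}(S_{2k})$. ∎

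Conversely, equilateral sets produce hard instances. The next lemma extends the example given for trees in [1], which is the case $\lambda=0$.

**Lemma 3.4.** *Let $b_1,\dots,b_m$, with $m\ge2$, be vertices of a graph $G_0$ such that $d(b_i,b_j)=\lambda\ge0$ for all $i\ne j$. Suppose that $f_0:V(G_0)\to\mathbb Z$ differs from each $d(b_j,\cdot)$ in at most $e$ vertices. For each $j$, attach to $b_j$ a path with $\ell$ new vertices. On the resulting graph, every planning strategy has expected overhead at least $(m-1)\ell$ for some instance with at most $e+\ell$ errors.*

*Proof.* Put $r=b_1$. Let $f=\ell+f_0$ on $G_0$, and $f=\ell+\lambda+t$ at the $t$-th new vertex of each attached path. Let $g$ be the tip of a uniformly chosen path. The errors are at most $e$ vertices of $G_0$ and the $\ell$ vertices of this path.

A deterministic strategy visits the tips in a fixed order until it finds $g$. It needs at least $\ell+(t-1)(2\ell+\lambda)$ steps to reach the $t$-th of them. Its expected cost is therefore at least $\ell+(m-1)(\ell+\lambda/2)$, while the expectation of $d(r,g)$ is $\ell+(m-1)\lambda/m$. ∎

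**Remark 3.5.** Take any graph $G_0$ with $q=\operatorname{eq}(G_0)\ge2$, and let $e=|V(G_0)|$, $k\ge2e$ and $\ell=k-e$. The lemma gives overhead at least $(q-1)k/2$. Equilateral sets of the new graph have at most $3q$ points, since each attached path contains at most two of them. So every graph, after attaching paths, shows that Theorem 3.3 is sharp up to a constant.

## 4. The optimal overhead for a given maximum degree

A bound on the degree does not bound $\operatorname{eq}(G)$. However, Theorem 3.3 only involves equilateral sets *of candidates*, and the purpose of this section is to find their largest possible size. Throughout the section, $\Delta\ge3$ and all degrees are at most $\Delta$.

### 4.1. Upper estimates for equilateral sets of candidates

Let $\kappa\ge1$ and $m\ge2$, and let $b_1,\dots,b_m\in S_\kappa$ be at mutual distance $\lambda\ge1$. Let $\rho$ be the integer with $2\rho<\lambda\le2\rho+2$. The balls $V_j=B(b_j,\rho)$ are disjoint. If $d(b_j,x)\le\rho+t$, then $V_j$ meets $B(x,t)$. Consequently, for every vertex $x$ and every integer $t\ge0$,
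$$|\{j: d(b_j,x)\le\rho+t\}|\le2\Delta^t. \tag{1}$$

**Lemma 4.1.** *We have $m\le8\Delta\kappa$. If $m\ge4\Delta^2$, then $m\le4\kappa$.*

*Proof.* Suppose that $m\ge4\Delta^t$. By (1), each vertex of $B(b_1,\rho+t)$ belongs to $H(b_1,b_j)$ for at least $m/2$ indices $j$. These sets have at most $2\kappa$ elements each, so
$$|B(b_1,\rho+t)|\le4\kappa .$$

The first claim is trivial if $m<4\Delta$. Otherwise take $t=1$. Every $b_j$ is within distance $\rho+1$ of some vertex of $B(b_1,\rho+1)$, so (1) gives $m\le4\kappa\cdot2\Delta$.

For the second claim take $t=2$, and note that $B(b_1,\rho+2)$ meets each of the disjoint sets $V_j$. ∎

When $m$ is much larger than $\Delta$, two logarithmic factors can be gained. Paths from $b_i$ to the other points must branch about $\log_\Delta m$ times, and each branching creates errors. This happens separately for about $\log_\Delta m$ values of the detour allowed to the paths.

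**Lemma 4.2.** *If $m\ge\Delta^n$ for an integer $n\ge28$, then $mn^2\le512\,\kappa$.*

*Proof.* Let $\varepsilon(x)$ be the fraction of indices $j$ with $d(b_j,x)\ne f(x)$, so that $\sum_x\varepsilon(x)\le\kappa$. Since the balls $V_i$ are disjoint, it is enough to fix $i$ and prove that
$$\sum_{x\in V_i}\varepsilon(x)\ge\frac{n^2}{512}. \tag{2}$$
For an integer $s$, define
$$J_s(x)=\{j: d(b_i,x)+d(b_j,x)\le\lambda+s\},\qquad p_s(x)=\frac{|J_s(x)|}{m},$$
and $w_s(x)=p_s(x)-p_{s-2}(x)\ge0$. Write $U_s=\{x\in V_i:p_s(x)\le1/2\}$. We claim that
$$\sum_{x\in U_s}w_s(x)\ge\frac n{32}\qquad\text{for } 0\le s\le n/8. \tag{3}$$

Let us first deduce (2). We add (3) over the even values of $s$, of which there are at least $n/16$. A vertex $x$ contributes at most $p_{s'}(x)$, where $s'$ is the largest of these values with $x\in U_{s'}$. The indices $j$ with $d(b_j,x)=f(x)$ lie all inside or all outside $J_{s'}(x)$. Since $p_{s'}(x)\le1/2$, we get $\varepsilon(x)\ge p_{s'}(x)$, and (2) follows.

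To prove (3), fix $s$ and write $J,p,w$ for $J_s,p_s,w_s$. Put
$$\theta_0=\frac{2\Delta^{s+2}}m,\qquad\theta_1=\frac1{16\Delta^{s+1}} .$$
Since $32\le\Delta^4$, we have $\theta_1/\theta_0\ge\Delta^{n-2s-7}\ge\Delta^{n/2}$. If $d(b_i,x)\ge\rho$, then every $j\in J(x)$ satisfies $d(b_j,x)\le\rho+s+2$. So (1) gives
$$p(x)\le\theta_0\qquad\text{whenever } d(b_i,x)\ge\rho. \tag{4}$$

*Choice of the paths.* Note that $p(b_i)=1$. Among the vertices with $p>1/2$, let $x_0$ be one that is farthest from $b_i$. Remove from $J(x_0)$ the index $i$, and also every set $J(y)$ with $y\in B(x_0,s+1)$ and $p(y)<\theta_1$. This removes at most $1+2\Delta^{s+1}\theta_1m=1+m/8$ indices, so at least $m/4$ remain.

For each remaining $j$, follow a shortest path $x_0,x_1,\dots$ from $x_0$ to $b_j$, and stop at the first vertex $x_T$ with $d(b_i,x_T)\ge\rho$. The sum $d(b_i,\cdot)+d(b_j,\cdot)$ does not increase along this path, so $j\in J(x_t)$ for all $t$. As $j$ was not removed, $p(x_t)\ge\theta_1>\theta_0$ for $t\le\min\{s+1,T\}$. Thus $T>s+1$ by (4). Moreover,
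$$d(b_i,x_t)\ge\lambda-d(b_j,x_0)+t\ge d(b_i,x_0)+t-s.$$
By the choice of $x_0$, it follows that $x_t\in U_s$ for $s+1\le t<T$. Finally,
$$\sum_{t=s+1}^{T-1}\ln\frac{p(x_t)}{p(x_{t+1})}\ge\ln\frac{\theta_1}{\theta_0}\ge\frac n2\ln\Delta .$$
Let $m\,\pi(x,y)$ be the number of remaining indices for which this sum contains the step from $x$ to $y$. Adding over $j$, and omitting the terms with $\pi(x,y)=0$, we obtain
$$\sum_{x\in U_s}\sum_y\pi(x,y)\ln\frac{p(x)}{p(y)}\ge\frac n8\ln\Delta. \tag{5}$$

*Estimate at one vertex.* We have $\sum_y\pi(x,y)\le p(x)$ and $\pi(x,y)\le p(y)$. For a neighbor $y$ of $x$ we also have $J_{s-2}(x)\subset J_s(y)$, and so $p(y)\ge p(x)-w(x)$.

If $w(x)\le p(x)/2$, each logarithm is at most $2w(x)/p(x)$, and the inner sum in (5) is at most $2w(x)$.

If $w(x)>p(x)/2$, we use that a probability distribution on $\Delta+1$ points has entropy at most $\ln(\Delta+1)$. The inner sum is then at most
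$$\sum_y\pi(x,y)\ln\frac{p(x)}{\pi(x,y)}\le p(x)\ln(\Delta+1)\le4w(x)\ln\Delta .$$

In both cases the inner sum is at most $4w(x)\ln\Delta$, so (5) implies (3). ∎

### 4.2. Graphs with large equilateral sets of candidates

Two constructions show that these estimates are sharp. The first one is relevant when the degree is large.

**Proposition 4.3.** *For every $k\ge1$, every planning strategy has expected overhead $\Omega(\Delta k\min\{\Delta,k\})$ on some instance with degrees at most $\Delta$ and at most $k$ errors.*

*Proof.* Let $t=\min\{\Delta,k\}$. Lemma 3.4 for a one-vertex graph, with $m=\Delta$, $\lambda=e=0$ and $\ell=k$, gives overhead $(\Delta-1)k$. This is enough if $t<8$.

Otherwise, Bertrand's postulate gives a prime $p$ with $t/8\le p\le t/4$. Take the incidence graph of the projective plane of order $p$, and replace each point by $\lfloor\Delta/(p+1)\rfloor$ copies. Lines have degree at most $\Delta$, and points have degree $p+1\le\Delta-1$. There are $m\ge\Delta p/2$ points, at mutual distance $2$.

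Let $f_0$ be $2$ on points and $3$ on lines. It differs from the distance to a given point only at that point and at its $p+1$ lines. We apply Lemma 3.4 with $e=p+2\le k/2$ and $\ell=k-e$. ∎

**Proposition 4.4.** *There is a universal constant $M\ge1$ with the following property. Let $h,m$ be integers with $2\le m\le(\Delta-1)^h$. Then there are a graph with degrees at most $\Delta$, an equilateral set $\{b_1,\dots,b_m\}$ of vertices of degree at most $\Delta-1$, and a function $f_0$ that differs from each $d(b_j,\cdot)$ in at most $Mmh^2$ vertices.*

*Proof.* Fix a rooted tree $T$ with leaves $1,\dots,m$, all at depth $h$, and with at most $\Delta-1$ children per vertex. It has at most $m(h+1)$ vertices. Put $L=2h$ and $R=2h(2h+1)$.

*The blocks.* For each $i\le m$ we build a block $X_i$ as follows.

1. For $0\le s\le L$, take two copies $A^s,C^s$ of $T$, with roots $a^s,c^s$, and identify their corresponding leaves $y^s_1,\dots,y^s_m$. Join $c^s$ to $a^{s+1}$ by an edge, where $a^{L+1}$ is an extra vertex. Write $b_i=a^0$ and $o_i=a^{L+1}$.
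2. For each $j\le m$, attach to $y^0_j$ a path of length $R-h$, called *rail $j$*. Denote its other end by $z_{ij}$.
3. For each $j$ and $1\le s\le L$, join $y^s_j$ by a path of length $s$, called a *tap*, to the vertex of rail $j$ that is $2hs$ steps from $y^0_j$. This is possible because $2hL<R-h$.

The *ports* of $X_i$ are $z_{i1},\dots,z_{im}$ and $o_i$. We identify $z_{ij}$ with $z_{ji}$ for $i\ne j$. We add a copy $T'$ of $T$ with leaves $z_{11},\dots,z_{mm}$, a copy $T''$ with leaves $o_1,\dots,o_m$, and an edge between their roots. The degree conditions are satisfied.

*Distances to the ports.* Define a level function $\tau$ on each block by
$$\tau(a^s)=(2h+1)s,\qquad\tau(y^s_j)=(2h+1)s+h,\qquad\tau(c^s)=(2h+1)s+2h,$$
interpolated linearly along the trees. Let it increase by one at each step of a rail, starting from $y^0_j$, and at each step of a tap, starting from the rail. These rules are consistent, and they give $\tau(z_{ij})=R$ and $\tau(o_i)=R+2h+1$. We extend $\tau$ by letting it increase by one at each step from the leaves of $T'$ to the leaves of $T''$.

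Then $\tau$ changes by exactly one along every edge, and it vanishes at every $b_j$. Hence $d(b_j,\cdot)\ge\tau$. For $i\ne j$ and $j'\ne j$ we obtain
$$d(b_j,z_{ij})=R,\qquad d(b_j,o_i)=R+2h+1,\qquad d(b_j,z_{ij'})\ge R+2. \tag{6}$$
The first value is attained along rail $i$ of $X_j$, and the second through $z_{jj}$, $T'$ and $T''$. For the third, a path must first reach a port of $X_j$, and no two ports are adjacent.

*Distances inside a block.* Fix $i\neq j$, and call the path of $A^s$ from $y_j^s$ to $a^s$ a *$j$-branch*. Define $\chi$ on $X_i$ by the following rules:

- $\chi=s$ on the $j$-branch of $A^s$, $\chi=s+1$ on the rest of $A^s\cup C^s$, and $\chi(o_i)=L+1$;
- $\chi=0$ on rail $j$ and $\chi=1$ on the other rails;
- $\chi$ increases by one at each step of a tap, starting from the rail.

These rules are consistent. Whenever $\tau$ increases along an edge of $X_i$, the function $\chi$ increases by $0$ or $1$. Therefore
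$$\psi=2R-\tau+2\chi$$
changes by one along every edge of $X_i$. By (6), $d(b_j,\cdot)\ge\psi$ at the ports, with equality at $z_{ij}$ and $o_i$. Every path from $b_j$ enters $X_i$ through a port, so $d(b_j,\cdot)\ge\psi$ on all of $X_i$.

Equality holds on the trees $A^s$ and $C^s$. Indeed, $\psi$ increases at every step when we go from $z_{ij}$ along rail $j$, then along a tap if $s\geq1$, and then along the $j$-branch to $a^s$. It also increases at every step when we go from $a^{s+1}$ through $C^s$, and then from a leaf towards the root of $A^s$, to any vertex off the $j$-branch. In particular $d(b_j,b_i)=2R$, so the set is equilateral.

*The prediction.* Let $Z_j$ consist of $X_j$, $T'$, $T''$ and, in each other block $X_i$, the $j$-branches and the rails $i$ and $j$ with their taps. A rail with its taps has $O(h^2)$ vertices, and the same is true of the union of the $j$-branches of a block. Since $|X_j|=O(mh^2)$, we get $|Z_j|=O(mh^2)$.

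We claim that $d(b_j,x)$ is the same for all $j$ such that $x\notin Z_j$. If $x\in A^s\cup C^s$ in some block, this distance is $2R-\tau(x)+2(s+1)$. Otherwise, $x$ lies on rail $j'$ of $X_i$ or on one of its taps, with $i,j,j'$ distinct. The union of this rail, rail $i$ of $X_{j'}$ and their taps can be entered only through the leaves $y^s_{j'}$ of $X_i$ and $y^s_i$ of $X_{j'}$. Their distances to $b_j$ do not depend on $j$, and the claim follows.

We define $f_0(x)$ as this common value, and as $0$ if $x$ belongs to every $Z_j$. ∎

We can now prove the main result.

**Theorem 4.5.** *There are universal constants $c,C>0$ such that the following holds for all $\Delta\ge3$ and $k\ge1$. Put*
$$\Phi(\Delta,k)=\Delta k\min\{\Delta,k\}+\frac{k^2}{(1+\log_\Delta k)^2},$$
*and consider the instances with degrees at most $\Delta$ and at most $k$ errors.*

*(i) The doubling strategy has overhead at most $C\,\Phi(\Delta,k)$ on all of them.*

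*(ii) Every randomized planning strategy, even if it knows $k$, has expected overhead at least $c\,\Phi(\Delta,k)$ on one of them.*

*Proof.* (i) By Theorem 3.3, we must show that $m=\operatorname{eq}(S_{2k})$ is $O(\Phi(\Delta,k)/k)$. We may assume that $m\ge2$. If $m<4\Delta^2$, Lemma 4.1 gives $m\le16\Delta\min\{\Delta,k\}$. Otherwise,
$$m(1+\log_\Delta m)^2=O(k).$$
This follows from Lemma 4.1 when $m<\Delta^{28}$, and from Lemma 4.2 with $n=\lfloor\log_\Delta m\rfloor$ when $m\ge\Delta^{28}$. If $m\ge\sqrt k$, it yields $m=O(k/(1+\log_\Delta k)^2)$. If $m<\sqrt k$, the same estimate holds because $(1+\log_\Delta k)^2=O(\sqrt k)$.

(ii) Proposition 4.3 gives the first term of $\Phi$. For the second, let
$$h=1+\lfloor\log_{\Delta-1}k\rfloor,\qquad m=\Big\lfloor\frac{k}{2Mh^2}\Big\rfloor .$$
Then $h$ is within a factor $2$ of $1+\log_\Delta k$, and $m\le(\Delta-1)^h$. If $m<2$, the second term is $O(k)$ and there is nothing more to prove. If $m\ge2$, Proposition 4.4 and Lemma 3.4 with $\ell=\lceil k/2\rceil$ give overhead at least $(m-1)k/2=\Omega(k^2/h^2)$. ∎

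**Remark 4.6.** The optimal overhead has order $\Delta k^2$ for $k\le\Delta$, and order $\Delta^2k$ for $\Delta\le k\le\Delta^2$. For fixed $\Delta$ and large $k$, it has order $k^2/\log^2k$.

## 5. Applications: excluded minors and the price of not knowing the graph

We now turn to classes on which the overhead is linear in $k$. By Theorem 3.3, it suffices to bound their equilateral sets, which are the cliques of the exact distance graphs studied in [7]. Building a minor out of balls and shortest paths is a standard device (see, e.g., [3]).

**Lemma 5.1.** *Let $t\ge3$ and $\Delta\ge2$. If $G$ has degrees at most $\Delta$ and no $K_t$ minor, then $\operatorname{eq}(G)\le\binom{t-1}2\Delta$.*

*Proof.* Let $b_1,\dots,b_m$ be at mutual distance $\lambda\ge1$, and take the disjoint connected balls $V_j=B(b_j,\rho)$, where $2\rho<\lambda\le2\rho+2$. If $\lambda$ is odd, any two of them are joined by an edge. So $m\le t-1$, which is enough.

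If $\lambda$ is even, choose a midpoint $z_{ij}$ for each pair $b_i,b_j$. It is adjacent to $V_i$ and $V_j$, and it lies in none of the balls. Suppose that $m>\binom{t-1}2\Delta$.

We select indices $i_1,\dots,i_t$, beginning with any two. When $s<t$ indices have been selected, their midpoints are adjacent to at most $\binom s2\Delta<m$ balls, which include the selected ones. Hence we can select a new index whose ball is adjacent to none of these midpoints. The sets
$$V_{i_s}\cup\{z_{i_ui_s}:u<s\},\qquad 1\le s\le t,$$
are connected, disjoint and pairwise adjacent. This is a $K_t$ minor, a contradiction. ∎

Together with Theorem 3.3, this gives the following result. It is sharp for fixed $t$, because the overhead $(\Delta-1)k$ already occurs on trees.

**Theorem 5.2.** *On graphs with degrees at most $\Delta$ and no $K_t$ minor, the doubling strategy has overhead $O(t^2\Delta k)$. In particular, its overhead on planar graphs is $O(\Delta k)$.*

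**Remark 5.3.** Theorem 3.3 also contains the earlier metric bounds. If $G$ embeds in a weighted path or cycle with distortion $\gamma$, then $\operatorname{eq}(G)=O(\gamma)$, and we recover the estimate of [5]. If $G$ has doubling dimension $\alpha$, an equilateral set of side $\lambda$ is covered by $4^\alpha$ balls of radius $\lambda/4$. Each of them contains at most one of its points. So the overhead is $O(4^\alpha k)$, the dependence conjectured in [1].

On trees, exploration costs $O(d(r,g)+\Delta k)$ [1]. The next result shows that this fails already for graphs with no $K_4$ minor. These graphs are planar and have treewidth at most two.

**Theorem 5.4.** *Let $k\ge2$. For every randomized exploration strategy there is an instance with at most $k$ errors and $d(r,g)=O(k)$, on a graph with degrees at most $3$ and no $K_4$ minor, on which the expected overhead is $\Omega(k^2/\log^2k)$.*

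*Proof.* For bounded $k$, the tree in the proof of Proposition 4.3 is enough. Let $h$ be a large integer, and put
$$n=\lfloor2^h/h\rfloor,\qquad\ell=h2^h,\qquad\beta=2h^2+7h+2,\qquad\sigma=\beta-2h-1 .$$

*The base graph.* Take two copies of a rooted tree with $n$ leaves, all at depth $h$, and with at most two children per vertex. Their leaves are $z_1,\dots,z_n$ and $o_1,\dots,o_n$. Join the two roots by an edge, and let $r$ be the first root.

For each $i$, add a vertex $c_i$, a path of length $\sigma$ from $z_i$ to $c_i$, and a path of length $\ell$ from $c_i$ to a new vertex $g_i$. Join also $o_i$ to $c_i$ by a graph $Q_i$ formed by three parts:

1. a complete binary tree of height $h$ rooted at $o_i$;
2. a second such tree, with every edge replaced by a path of length $2h$, whose root is adjacent to $c_i$;
3. paths of length $6h+1$, called *links*, between the $2^h$ pairs of corresponding leaves.

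Let $\tau$ be the distance from $o_i$ inside $Q_i$, so that $\tau(c_i)=\beta$. On each link, mark the two vertices at distance $h$ from its ends. A *chord* is an additional edge between these two vertices. It shortens the link by $4h$.

*The instances.* Choose $b\in\{1,\dots,n\}$ uniformly and put $g=g_b$. For each $i\ne b$, add a chord to a uniformly chosen link of $Q_i$, all choices being independent. The prediction does not depend on these choices:

- $f=\ell+\beta+\tau$ on each $Q_i\setminus\{c_i\}$;
- $f=\ell+2\beta-4h+t$ at distance $t\ge0$ from $c_i$ on the path to $g_i$;
- $f=0$ elsewhere.

All degrees are at most $3$. Two copies of a rooted tree, with corresponding leaves joined by two-terminal series-parallel graphs, form a series-parallel graph with the roots as terminals. Subdivisions, the edge between the roots and the pendant paths create no $K_4$ minor. So the graph has none.

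*Number of errors.* Let $i\neq b$. The path from $c_b$ to $o_i$ through the two roots has length $\sigma+2h+1=\beta$. Any other path crosses $Q_b$, which has no chord, or uses two of the paths of length $\sigma$. Hence $d(c_b,o_i)=\beta$.

The shortest way to arrive at $c_i$ through $Q_i$ has length $2\beta-4h$. Arriving from $z_i$ takes at least $2\sigma+2=2\beta-4h$ steps. Therefore $f$ is correct on the path from $c_i$ to $g_i$. Moreover, for $x\in Q_i$, the distance $d(c_b,x)$ is $\beta$ plus the distance from $o_i$ to $x$ inside $Q_i$ with its chord.

This last distance differs from $\tau(x)$ only if some path reaches $x$ by crossing the chord in the direction of increasing $\tau$ and making fewer than $2h$ steps that decrease $\tau$. Such a vertex lies on the link with the chord, on the branch from this link to $c_i$, or on a subdivided edge that meets this branch. So $Q_i$ contains $O(h^2)$ errors.

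The graph $Q_b$, the path to $g_b$, the two initial trees and the $n$ paths of length $\sigma$ have $O(h2^h)$ vertices. In total there are at most $M'h2^h$ errors, for a universal constant $M'$.

*Cost.* Fix a deterministic strategy. Consider a reference run of $N=\lfloor n\ell/6\rfloor$ steps on the graph that also has a random chord in $Q_b$ and has no goal. If the strategy is undefined on some history, we extend it arbitrarily. This run is independent of $b$. Call $i$ *resolved* if the run visits $g_i$ or an end of the chord of $Q_i$. The true run agrees with the reference run until $b$ is resolved.

Call the first visit to a marked vertex of a link a *probe* of that link. The reference run makes at most $N/(2h)$ probes and visits at most $N/\ell$ of the vertices $g_i$.

Given the history, an unseen chord of $Q_i$ is uniformly distributed among its unprobed links. So each of the first $2^{h-1}$ probes in $Q_i$ finds the chord with conditional probability at most $2^{1-h}$. At most $2^{1-h}N/(2h)$ of the graphs $Q_i$ receive more probes than that. The expected number of resolved indices is therefore at most
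$$\frac N\ell+2\cdot2^{1-h}\frac N{2h}=\frac{3N}\ell\le\frac n2 .$$
With probability at least $1/2$, the index $b$ is unresolved and the true run takes more than $N$ steps.

Since $d(r,g)\le h+\sigma+\ell\le2\ell$, the expected overhead is at least $n\ell/12-2\ell=\Omega(4^h)$. We finish by taking the largest $h$ with $M'h2^h\le k$. ∎

## 6. Further applications: approximate predictions and weighted graphs

A learned distance is rarely exact even where it is useful. Suppose that the agent knows an integer tolerance $\eta\ge1$, and that $k$ and $\varphi$ count only the deviations larger than $\eta$. Let $q_\eta$ be the largest size of a set whose nonzero distances lie in an interval of length $8\eta$. We replace $H(a,b)$ by
$$\{a\}\cup\{x:d(a,x)+2\eta<d(b,x)\}.$$
For $a,b\in S_\kappa$, the proof of Lemma 2.1 shows that this set is connected, that it has at most $2\kappa+1$ points, and that $d(a,b)\le2\kappa+2\eta$. The proof of Lemma 2.2 gives a number $\lambda$ with
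$$\mathbb P\big[a\ne x,\ |d(a,x)-\lambda|\le4\eta\big]\ge1-5\varepsilon,$$
and hence $\varepsilon\ge1/(5q_\eta)$. Thus $\operatorname{mst}(S_\kappa)\le5q_\eta(6\kappa+2\eta)$. The doubling strategy with $\kappa=\eta,2\eta,4\eta,\dots$ then has overhead $O(q_\eta(k+\eta))$.

The method also applies to positive integer edge lengths, with $\varphi(b)=\sum_x|f(x)-d(b,x)|$ and total error $\mathcal E=\varphi(g)$. For $a,b\in S_\kappa$ we have $\sum_x|d(a,x)-d(b,x)|\le2\kappa$. This implies $|H(a,b)|\le2\kappa$ and $d(a,b)\le\kappa$. Lemma 2.2 for the uniform measure gives $|S_\kappa|\le8\kappa\operatorname{eq}(G)$ for $\kappa\ge1$, so the overhead is $O(\operatorname{eq}(G)\,\mathcal E^2)$. This extends to all graphs the bound $O(\Delta\mathcal E^2)$ proved for trees in [5].

For exploration we have proved only a lower bound. We do not know whether the exponent $2$ in Theorem 5.4 is optimal for planar graphs.

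## References

[1] S. Banerjee, V. Cohen-Addad, A. Gupta, Z. Li, Graph searching with predictions, ITCS 2023. arXiv:2212.14220.

[2] C. G. Bird, On cost allocation for a spanning tree: a game theoretic approach, Networks 6 (1976) 335–350.

[3] V. Chepoi, B. Estellon, Y. Vaxès, Covering planar graphs with a fixed number of balls, Discrete Comput. Geom. 37 (2007) 237–244.

[4] R. Cosson, Y. Huang, M. Mitzenmacher, A. Vakilian, Collective tree exploration with predictions, arXiv:2611.17482 (2026).

[5] A. F. DePavia, E. Tani, A. Vakilian, Learning-based algorithms for graph searching problems, AISTATS 2024. arXiv:2402.17736.

[6] M. Dinitz, B. Dong, Tree search with predictions, arXiv:2605.27490 (2026).

[7] J. van den Heuvel, H. A. Kierstead, D. A. Quiroz, Chromatic numbers of exact distance graphs, J. Combin. Theory Ser. B 134 (2019) 143–163.

[8] M. Mitzenmacher, S. Vassilvitskii, Algorithms with predictions, Commun. ACM 65 (7) (2022) 33–35.

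[9] T. S. Motzkin, E. G. Straus, Maxima for graphs and a new proof of a theorem of Turán, Canad. J. Math. 17 (1965) 533–540.

[10] S. Sakaue, T. Oki, Sample complexity of learning heuristic functions for greedy-best-first and A* search, NeurIPS 2022. arXiv:2205.09963.
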